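# A short proof of a corrected limit theorem for data-driven robust scale estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boente, Ruiz and Zamar (2012) state that their local $M$-estimator of the scale function remains asymptotically normal when the bandwidth $h_n$ is replaced by a random $\widehat h_n$ with $\widehat h_n/h_n\to1$ in probability. We give a short, self-contained proof. It evaluates the estimating equation at one nonrandom point and replaces a functional limit theorem by one application of Markov's inequality.

The printed statement needs correction. Its limit law has two misprints. It also requires a locally uniform design, bias conditions at the selected bandwidth, a locally uniform moment bound and, for kernels with negative values, two further provisos. We prove the corrected theorem and show by examples that none of these amendments can simply be omitted.

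**Some key words:** Asymptotic normality; Data-driven bandwidth; Difference-based estimators; Local $M$-estimators; Scale function.

## 1 Introduction

Suppose that responses observed at nonrandom points $0\le x_1\le\dots\le x_n\le1$ satisfy

$$Y_i=g(x_i)+\sigma(x_i)U_i,\qquad 1\le i\le n, \tag{1}$$

where $g$ and $\sigma$ are unknown continuous functions and the $U_i$ are independent with a common law $G$. The object of interest is $\sigma$.

Differencing neighbouring responses nearly removes $g$. Rice (1984) used this fact to estimate a constant scale, and Müller and Stadtmüller (1987) and Brown and Levine (2007) studied local versions. To limit the effect of outliers, Ghement *et al.* (2008) applied an $M$-scale to the differences. Boente *et al.* (2010) localized that estimator and found its limit law for nonrandom weights.

Boente, Ruiz and Zamar (2012), hereafter BRZ, allow a random bandwidth. Their main result, Theorem 4.2, asserts that the limit law is unchanged if $\widehat h_n/h_n\to1$ in probability. (Numbers and formulas quoted from BRZ refer to the manuscript version, which we have not compared with the journal text.) Their proof uses consistency, a second-order expansion at a random point, and weak convergence in $C[r,s]$ of a process indexed by the bandwidth. It imports the fixed-bandwidth limit theorems and the bias calculation from Boente *et al.* (2010). We know of no other proof. Processes indexed by the bandwidth go back to Krieger and Pickands (1981). For random bandwidths in regression, see Boente and Fraiman (1995) and Martins-Filho and Saraiva (2012).

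This note gives a shorter argument, in three steps.

1. The event $\{\widehat\sigma_n\le s\}$ is rewritten as an inequality for one weighted sum, as in Huber (1964). No expansion at a random point is needed. For nonnegative kernels, no consistency result is needed either.
2. The change in that sum between two bandwidths is at most the integral of the absolute value of its derivative, and the derivative has bounded variance. This replaces the whole weak convergence argument. The inequality is the elementary Sobolev bound, familiar for instance from Gallagher (1967).
3. At the nonrandom bandwidth, deleting a few terms leaves independent blocks, as in Hoeffding and Robbins (1948).

These devices are classical, and our contribution is to combine them. No result of BRZ or of Boente *et al.* (2010) is used.

The theorem is false exactly as printed, so we prove a corrected version, with every change listed. It keeps arbitrary bandwidth selectors with $\widehat h_n/h_n\to1$, errors without a mean, and kernels with unbounded support or negative values. We also prove the strong consistency result of BRZ, with the amendments on the design and on signed kernels that it needs.

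Section 2 fixes the notation and Section 3 states the results. Section 4 contains the counterexamples, on which the proofs do not depend, and Section 5 concludes. The proofs are in the Appendix.

## 2 The estimators

Fix $x\in(0,1)$ with $\sigma(x)>0$, and constants $a>0$ and $b\in(0,1)$. As in BRZ, the score $\chi$ is continuous and even, with $\chi(0)=0$ and $\sup\chi=1$. It is nondecreasing on $[0,\infty)$, strictly so while $\chi<1$. Sums run over $1\le i\le n-1$.

Given a nonrandom bandwidth $h_n$ and a random one $\widehat h_n$, put

$$N=nh_n,\qquad u_i=\frac{x-x_i}{h_n},\qquad w_i(t)=\frac tN K(tu_i),\qquad \widehat t=\frac{h_n}{\widehat h_n}.$$

Then $w_i=w_i(1)$ and $\widehat w_i=w_i(\widehat t\,)$ are the Rosenblatt weights for $h_n$ and $\widehat h_n$. With $D_i=(Y_{i+1}-Y_i)/a$, the data-driven local $M$-estimator is

$$\widehat\sigma_n=\inf\{s>0: L_n(s)\le b\},\qquad L_n(s)=\sum\widehat w_i\,\chi(D_i/s). \tag{2}$$

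To describe its limit, let

$$D=\sigma(x)(U_2-U_1)/a,\qquad D'=\sigma(x)(U_3-U_2)/a,\qquad \lambda(s)=\mathbb E\chi(D/s).$$

The scale functional $S=S(G_x)$ is the solution of $\lambda(S)=b$. As in BRZ, it is understood to exist and be unique. The function $\lambda$ is continuous and nonincreasing, so $\lambda>b$ on $(0,S)$ and $\lambda<b$ on $(S,\infty)$. In particular, $p=\mathbb P(U_1=U_2)=1-\lambda(0+)$ satisfies $p<1-b$.

## 3 Asymptotic behaviour with a random bandwidth

Both theorems use the following conditions.

**H1.** $K$ is continuously differentiable, and $u^2K(u)$ and $K_1(u)=uK'(u)$ are bounded.

**H2.** $\max_i(x_{i+1}-x_i)=O(1/n)$.

**H3.** $h_n\to0$, $N\to\infty$ and $\widehat t\xrightarrow{p}1$.

**H4.** $\sum w_i\to1$ and $\sup_{1/2\le t\le2}N^{-1}\sum(|K|+|K_1|)(tu_i)=O(1)$.

**H5.** $p\kappa<1-b$, where $\kappa=\limsup\sum w_i^+$ and $w^+=\max(w,0)$.

**Remark 3.1.** H1 is weaker than condition C1 of BRZ, which they use in both proofs. H2 and H3 are their C3 and C4. H4 makes explicit their treatment of kernel sums as Riemann sums, which H2 does not justify (Example 4.1). H5 is automatic if $K\ge0$ or if $G$ has no atoms, but cannot be dropped in general (Example 4.4).

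**Theorem 3.1.** *Suppose that H1 to H5 hold, $N/\log n\to\infty$ and $\widehat t\to1$ almost surely. Then $\widehat\sigma_n\to S$ almost surely.*

For the limit law, write $e_i=\sigma(x_i)-\sigma(x)$ and consider the conditions below.

**N0.** $N^{-1}\sum K^2(u_i)\to\int K^2$.

**N1.** The functions $g$ and $\sigma$ are Lipschitz.

**N2.** The score $\chi$ is of class $C^2$, and

- (i) $\chi_1(y)=y\chi'(y)$ and $\chi_2(y)=y^2\chi''(y)$ are bounded;
- (ii) $\nu(r,r')=\mathbb E|\chi'(rU_2+r'U_1)U_2|$ is bounded near $(\rho,-\rho)$, where $\rho=\sigma(x)/(aS)$.

**N3.** The following limits hold in probability:

- (i) $\sqrt N\sum\widehat w_ie_i\to\beta_1\in\mathbb R$;
- (ii) $\sqrt N\sum|\widehat w_i|e_i^2\to0$;
- (iii) $\sqrt N(\sum\widehat w_i-1)\to0$.

**Remark 3.2.** N1 and N2(i) are those of BRZ. The other conditions compare as follows.

(a) H4, N0 and N3(iii) say that the design is locally uniform and that little kernel mass falls outside $[0,1]$. If $x_i=i/n$ or $x_i=i/(n+1)$, and $f$ has total variation $V(f)$, then

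$$\Big|\frac1n\sum f(x_i)-\int_0^1f\Big|\le \frac Cn\,\{V(f)+\|f\|_\infty\}. \tag{3}$$

The kernels of BRZ have integral one and bounded variation, and satisfy $|K(u)|+|K_1(u)|\le C/(1+u^2)$. For them, (3) gives H4 and N0. It also gives N3(iii) if, for example, $K$ has compact support, or $K$ is Gaussian and $h_n=O(n^{-\alpha})$ for some $\alpha>0$.

(b) BRZ ask only that $\nu(r,r')$ be finite for $r,r'\neq0$, which is not enough (Example 4.3). Under N2(i), $\chi'$ is bounded. Since $|rU_2|\le|rU_2+r'U_1|+|r'U_1|$, it follows that

$$|\chi'(rU_2+r'U_1)U_2|\le C\{1+\min(|U_1|,|U_2|)\}, \tag{4}$$

locally uniformly in $r\ne0$ and $r'$. Thus N2(ii) holds whenever this minimum is integrable, as it is for Cauchy errors.

(c) BRZ impose N3(i) and (ii) at $h_n$ only, and without absolute values. Neither simplification is valid in general (Examples 4.2 and 4.4). It does suffice that the limits in N3 hold for every nonrandom bandwidth asymptotically equivalent to $h_n$. To see this, choose $\delta_n\to0$ with $\mathbb P(|\widehat t-1|>\delta_n)\to0$, and take the worst bandwidth $h_n/t$ with $|t-1|\le\delta_n$.

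Define

$$v_1=\operatorname{Var}\chi(D/S)+2\operatorname{Cov}\{\chi(D/S),\chi(D'/S)\},\qquad v_2=\frac{\mathbb E\chi_1(D/S)}S,\qquad v=\frac{v_1}{v_2^2}.$$

The last formula presupposes $v_2>0$, here as in BRZ. The normalized bias of the estimating equation is

$$B_n=\sqrt N\Big\{\sum\widehat w_i\,\mathbb E\chi(D_i/S)-b\Big\}.$$

**Theorem 3.2.** *Suppose that H1 to H5, N0 and N2(i) hold, and that $v_2>0$.*

*(a) If $B_n\xrightarrow{p}\mu\in\mathbb R$, then $\sqrt N(\widehat\sigma_n-S)\xrightarrow{\mathcal D}\mathcal N(\mu/v_2,\ v\int K^2)$. If $B_n\xrightarrow{p}\pm\infty$, then $\sqrt N(\widehat\sigma_n-S)\xrightarrow{p}\pm\infty$.*

*(b) If N1, N2(ii) and N3 also hold, then*

$$(nh_n)^{1/2}\{\widehat\sigma_n-S(G_x)\}\xrightarrow{\mathcal D}\mathcal N\Big(\frac{S(G_x)}{\sigma(x)}\beta_1,\ v\int K^2(u)\,du\Big).$$

**Remark 3.3.** Part (b) is the conclusion of Theorem 4.2 of BRZ, with two misprints corrected.

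First, BRZ define $\beta_1$ through $\sigma(x)-\sigma(x_i)$, which reverses the sign of the mean.

Second, their covariance term carries an extra factor $\int K^2$ and pairs $U_2-U_1$ with the independent variable $U_4-U_3$, so it vanishes. The correct covariance is the variance of $\mathbb E\{\chi(D/S)\mid U_2\}$. It is positive for normal errors, because this conditional expectation has mean $b<1$ and tends to $1$ as $|U_2|\to\infty$.

## 4 Why the hypotheses must be amended

Each example satisfies the printed hypotheses of BRZ with $\beta_1=0$, yet $\sqrt N(\widehat\sigma_n-S)$ is not bounded in probability. Unless stated otherwise, we take:

- $x_i=i/n$, $x=1/2$, $g\equiv0$, $\sigma\equiv1$ and $G=\Phi$;
- $K(u)=\frac{15}{16}\{(1-u^2)^+\}^2$ and $\widehat h_n=h_n=n^{-1/2}$;
- the Beaton–Tukey score $\chi(y)=1-\{(1-y^2/c^2)^+\}^3$, with $a=\sqrt2$ and $c$ such that $b=\int\chi\,d\Phi=3/4$.

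We write $m(r)=\mathbb E\chi\{r(U_2-U_1)/(aS)\}$.

**Example 4.1 (the design).** Let $x_i=(i/n)^2$ and $x=1/16$. The design density at $x$ is $2$, so $\sum w_i\to2$. Theorem 3.1, applied with $K/2$ and $b/2$, shows that $\widehat\sigma_n$ converges to the root of $\lambda(s)=b/2$. This root is not $S$.

**Example 4.2 (bias conditions at $h_n$ only).** Let $\sigma(y)=1+|y-x|\sin\log|y-x|$, with $\sigma(x)=1$. This function is Lipschitz. With $\mathrm i=\sqrt{-1}$, put

$$A=\int K(u)|u|^{1+\mathrm i}\,du=\frac{15}{(2+\mathrm i)(4+\mathrm i)(6+\mathrm i)}\ne0.$$

By (3), the weighted sum of the $e_i$ at a small bandwidth $h$ equals $|A|\,h\sin(\log h+\arg A)+O(1/n)$. Choose $h_n\asymp n^{-1/4}$ with $\log h_n+\arg A\in2\pi\mathbb Z$. Since $\sqrt Nh_n^2\to0$, the printed N3 holds at $x$. It also holds at all other interior points, where $\sigma$ is smooth.

Now take $\widehat h_n=h_n\exp(1/\log n)$. By (A.10) below, $B_n\asymp n^{1/8}/\log n\to\infty$, and Theorem 3.2(a) gives divergence.

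**Example 4.3 ($\nu$ finite but not locally bounded).** Let $\sigma(y)=1+y$ and $G=(1-\epsilon)\Phi+\epsilon H$, where $0<\epsilon<1/2$ and $H$ puts mass $2^{-k}$ at $k!$ for $k\ge1$.

By (4), pairs of errors with a normal member make a locally bounded contribution to $\nu$. For fixed $r,r'\ne0$, only finitely many pairs of atoms have $\chi'(r\,k!+r'j!)\ne0$. Hence $\nu$ is finite.

Distinct atoms differ by a factor of at least $2$, so near $(\rho,-\rho)$ they satisfy $|U_2|\le C|rU_2+r'U_1|$. Their contribution to $\nu$ is therefore bounded there. As in (A.11), for $x_i$ near $x$ the event $\{U_i\ne U_{i+1}\}$ contributes $O(1/n)$ to $\mathbb E\chi(D_i/S)-m(\sigma(x_i))$.

The event $\{U_i=U_{i+1}\}$ contributes at least $\epsilon^24^{-k_n}$, where $k_n$ is the least $k$ with $k!\ge caSn$. Since $k_n=o(\log n)$, we obtain $B_n\ge n^{1/4-o(1)}-o(1)\to\infty$.

**Example 4.4 (kernels with negative values).** Here $K$ is smooth, even and compactly supported, with integral one.

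(a) *The absolute values in N3(ii).* Let $\sigma(y)=1+y$, $\widehat h_n=h_n=n^{-1/10}$ and $\int u^2K=0\ne\int u^4K$. The printed N3 holds by (3), whereas (3), (A.11) and Taylor's formula give

$$B_n=n^{1/20}\Big\{\frac{m^{(4)}(\sigma(x))}{24}\int u^4K+o(1)\Big\}.$$

Here $m(r)=\phi\{r/(c\,\sigma(x))\}$, where $\phi$ does not depend on $c$ and is smooth, bounded and nonconstant on $(0,\infty)$. Thus $\phi$ is not a polynomial, and some $c$ has $\phi^{(4)}(1/c)\ne0$. With this $c$ and $b=\phi(1/c)$, we get $B_n\to\pm\infty$.

(b) *Condition H5.* Let $G$ be $\Phi$ contaminated by a mass $\epsilon\in(0,1/2)$ at zero, so that $p=\epsilon^2$. Take $K$ positive for $|u|<1$, negative for $1<|u|<2$ and zero elsewhere, with $p\int K^+>1-b$. Put $n_j=j!$, and let $g$ be a primitive of the indicator of $\bigcup_j\{y:h_{n_j}<|y-x|<2h_{n_j}\}$.

Along $n_j$, we have $\mathbb P(D_i\ne0)=1-p$ where $w_i>0$ and $\mathbb P(D_i\ne0)=1$ where $w_i<0$, except for indices of total absolute weight $o(1)$. By (A.4),

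$$L_{n_j}(0+)\xrightarrow{p}1-p\int K^+<b.$$

Hence $\mathbb P(\widehat\sigma_{n_j}=0)\to1$.

## 5 Concluding Remarks

Under the conditions of Theorem 3.2, the selected bandwidth affects the limit law only through the bias $B_n$. Its effect on the centred sum is negligible because differentiating a kernel sum in the bandwidth produces another kernel sum of the same order. Joint limit laws at several bandwidths play no role.

The proof in BRZ asserts along the way that the bias converges uniformly over bandwidths proportional to $h_n$. Whenever that assertion is valid, $B_n$ converges and Theorem 3.2(a) applies, without N1, N2(ii) or N3.

## A Appendix

We use two textbook results on independent centred variables.

- *Lindeberg's theorem.* If the entries of a row-wise independent array are bounded by constants tending uniformly to zero, and the variances of the row sums tend to $\tau^2$, then the row sums converge in law to $\mathcal N(0,\tau^2)$.
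- *Hoeffding's (1963) inequality.* If $|X_i|\le c_i$, then $\mathbb P(|\sum X_i|>\eta)\le2\exp\{-\eta^2/(2\sum c_i^2)\}$.

For $K\ge0$, the proof of Theorem 3.2 uses only the first of these and can be read directly after the preliminary bounds.

**Preliminary bounds.** The letter $C$ denotes constants independent of $n$, $i$ and $t$. Since $w_i'(t)=N^{-1}(K+K_1)(tu_i)$, H1 and H4 give, for $1/2\le t\le2$,

$$|w_i(t)|+|w_i'(t)|\le C/N,\qquad \sum\{|w_i(t)|+|w_i'(t)|\}\le C. \tag{A.1}$$

Consequently,

$$\sum|\widehat w_i-w_i|\le C|\widehat t-1|\qquad\text{when }1/2\le\widehat t\le2. \tag{A.2}$$

Let $I_n=\{i:|x_i-x|\le h_n^{1/3}\}$. Because $u^2K(u)$ is bounded, $\sum_{i\notin I_n}|w_i|\le Ch_n^{1/3}$. So, for any bounded nonrandom array $c_{n,i}$,

$$\max_{i\in I_n}|c_{n,i}-\ell|\to0\quad\Longrightarrow\quad\sum|w_i|\,|c_{n,i}-\ell|\to0. \tag{A.3}$$

The premise holds for

$$c_{n,i}=\mathbb Ef(D_i/s_{n,i},D_{i+1}/s_{n,i}),\qquad \ell=\mathbb Ef(D/s,D'/s),$$

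whenever $f$ is bounded and continuous and the nonrandom $s_{n,i}$ tend uniformly to $s>0$. (Take $i\le n-2$ if $D_{i+1}$ is involved.) Indeed, replacing $(U_i,U_{i+1},U_{i+2})$ by $(U_1,U_2,U_3)$ preserves the expectation. After this replacement, $(D_i,D_{i+1})\to(D,D')$ pointwise along any sequence $i=i_n\in I_n$, by H2 and the continuity of $g$ and $\sigma$. Dominated convergence then applies.

Finally, if $\xi_i$ is a centred function of $(U_i,U_{i+1})$ with $|\xi_i|\le1$, only adjacent terms are correlated. Thus, for constants $c_i$,

$$\mathbb E\Big(\sum c_i\xi_i\Big)^2\le3\sum c_i^2. \tag{A.4}$$

**Proof of Theorem 3.1.** Let $f$ be bounded, continuous and even, with $\theta\mapsto f(e^\theta)$ uniformly continuous. The score $\chi$ qualifies, by monotonicity. For every compact $J\subset(0,\infty)$, we claim that

$$\sup_{s\in J}\Big|\sum\widehat w_if(D_i/s)-\mathbb Ef(D/s)\Big|\to0\quad\text{a.s.} \tag{A.5}$$

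By (A.2) we may replace $\widehat w_i$ by $w_i$. By (A.1) the sums are then equicontinuous in $s$, so it suffices to treat a fixed $s$. The mean converges by (A.3) and H4. Since $\sum w_i^2\le C/N$, Hoeffding's inequality, applied separately to odd and even indices, bounds the probability of a deviation $\eta$ from the mean by $4\exp(-N\eta^2/C)$. This is summable in $n$, which proves (A.5).

The same argument gives $\sum\widehat w_i^+\{\chi(D_i/s)-\lambda(s)\}\to0$ almost surely for fixed $s$. By H5, choose $s_0\in(0,S)$ with $1-\kappa\{1-\lambda(s_0)\}>b$. Uniformly in $s\le s_0$,

$$L_n(s)\ge\sum\widehat w_i-\sum\widehat w_i^+\{1-\chi(D_i/s_0)\}\ge1-\kappa\{1-\lambda(s_0)\}-o(1).$$

Combine this with (A.5) for $f=\chi$ and $J=[s_0,2S]$. For each $\eta\in(0,S)$, almost surely for large $n$,

$$L_n>b\ \text{ on }(0,S-\eta],\qquad L_n(S+\eta)<b. \tag{A.6}$$

Hence $|\widehat\sigma_n-S|\le\eta$ eventually. $\square$

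Under H1 to H5 alone, the exponential bound still tends to zero. The same lines then give (A.5) in probability, and (A.6) with probability tending to one.

**Proof of Theorem 3.2(a).** Fix $z\in\mathbb R$ and put $s_n=S+z/\sqrt N$, which is positive for large $n$.

*Step 1: reduction to one sum.* If $K\ge0$, then $L_n$ is continuous and nonincreasing, so

$$\sqrt N(\widehat\sigma_n-S)\le z\iff L_n(s_n)\le b. \tag{A.7}$$

For other kernels, we check at the end that (A.7) holds with probability tending to one. Define

$$\xi_i=\chi(D_i/s_n)-\mathbb E\chi(D_i/s_n),\qquad W_n(t)=\sqrt N\sum w_i(t)\xi_i,$$

and $d_i=\sqrt N\{\mathbb E\chi(D_i/s_n)-\mathbb E\chi(D_i/S)\}$. Then

$$\sqrt N\{L_n(s_n)-b\}=W_n(\widehat t\,)+B_n+\sum\widehat w_id_i. \tag{A.8}$$

Since $\chi_1$ is bounded, we may differentiate under the expectation. The mean value theorem gives $d_i=-z\,\mathbb E\chi_1(D_i/s_{n,i})/s_{n,i}$, with $s_{n,i}$ nonrandom and between $S$ and $s_n$. By (A.2), (A.3) and H4, the last sum in (A.8) tends to $-zv_2$ in probability.

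*Step 2: removal of the random bandwidth.* By (A.4) and (A.1), for $1/2\le t\le2$,

$$\mathbb E\,W_n'(t)^2\le3N\sum w_i'(t)^2\le C.$$

If $|\widehat t-1|\le\delta\le1/2$, then $|W_n(\widehat t\,)-W_n(1)|\le\int_{1-\delta}^{1+\delta}|W_n'(t)|\,dt$. This integral does not involve $\widehat t$, and its mean is at most $C\delta$. Markov's inequality gives, for every $\eta>0$,

$$\mathbb P\big(|W_n(\widehat t\,)-W_n(1)|>\eta\big)\le\mathbb P(|\widehat t-1|>\delta)+C\delta/\eta. \tag{A.9}$$

Letting $n\to\infty$ and then $\delta\to0$ shows that $W_n(\widehat t\,)-W_n(1)\xrightarrow{p}0$.

*Step 3: the nonrandom bandwidth.* We have

$$\operatorname{Var}W_n(1)=N\sum w_i^2\,\mathbb E\xi_i^2+2N\sum_{i\le n-2}w_iw_{i+1}\,\mathbb E(\xi_i\xi_{i+1}).$$

By H1 and H2, $N|w_{i+1}-w_i|\le\|K'\|_\infty(x_{i+1}-x_i)/h_n\le C/N$. Replacing $w_iw_{i+1}$ by $w_i^2$ therefore changes the expression by $o(1)$. Since $Nw_i^2\le C|w_i|$, (A.3) and N0 give $\operatorname{Var}W_n(1)\to v_1\int K^2$.

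Let $k=\lceil N^{1/4}\rceil$. Some residue class $R$ modulo $k$ satisfies $N\sum_{i\in R}w_i^2\le C/k$. By (A.4), deleting these indices changes $W_n(1)$ by $o(1)$ in $L^2$. The remaining indices form runs of length less than $k$. Different runs involve disjoint sets of errors, so their contributions are independent. Each contribution is centred and bounded by $Ck/\sqrt N\to0$. Lindeberg's theorem yields

$$W_n(1)\xrightarrow{\mathcal D}\mathcal N\Big(0,\ v_1\int K^2\Big).$$

By (A.7), (A.8) and Step 2, for every $z$,

$$\mathbb P\{\sqrt N(\widehat\sigma_n-S)\le z\}=\mathbb P\{W_n(1)+B_n+o_p(1)\le zv_2\}+o(1).$$

Both assertions of (a) follow.

*Kernels with negative values.* It remains to check (A.7). The derivative of $\theta\mapsto\chi_1(e^\theta)$ is $(\chi_1+\chi_2)(e^\theta)$, which is bounded, so (A.5) holds in probability for $f=\chi_1$. Hence $-sL_n'(s)=\sum\widehat w_i\chi_1(D_i/s)$ converges uniformly near $S$ to a continuous function whose value at $S$ is $Sv_2>0$.

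For small $\eta$, with probability tending to one, $L_n$ is therefore decreasing on $[S-\eta,S+\eta]$ and, by (A.6), exceeds $b$ on $(0,S-\eta]$. On this event, (A.7) holds as soon as $|s_n-S|<\eta$. $\square$

**Proof of Theorem 3.2(b).** We show that, for large $n$ and all $i$,

$$\Big|\mathbb E\chi(D_i/S)-b-\frac{Sv_2}{\sigma(x)}e_i\Big|\le C\Big(e_i^2+\frac1n\Big). \tag{A.10}$$

The left side is bounded, so we need only consider indices with $|e_i|$ below a small fixed constant. The function $m(r)=\mathbb E\chi\{r(U_2-U_1)/(aS)\}$ satisfies

$$m(\sigma(x))=b,\qquad m'(\sigma(x))=\frac{Sv_2}{\sigma(x)},\qquad |m''(r)|\le\frac{\|\chi_2\|_\infty}{r^2}.$$

Taylor's formula thus gives (A.10) with $m(\sigma(x_i))$ in place of $\mathbb E\chi(D_i/S)$. To compare these two quantities, put $\rho_i=\sigma(x_i)/(aS)$ and write

$$\frac{D_i}S=\frac{g(x_{i+1})-g(x_i)}{aS}+\rho_{i+1}U_{i+1}-\rho_iU_i.$$

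Remove the first term, and then move $\rho_{i+1}$ to $\rho_i$. By H2, N1 and N2,

$$\big|\mathbb E\chi(D_i/S)-m(\sigma(x_i))\big|\le\|\chi'\|_\infty\frac{|g(x_{i+1})-g(x_i)|}{aS}+\Big|\int_{\rho_i}^{\rho_{i+1}}\nu(r,-\rho_i)\,dr\Big|\le\frac Cn. \tag{A.11}$$

This proves (A.10). Summing against the weights gives

$$\Big|B_n-b\sqrt N\Big(\sum\widehat w_i-1\Big)-\frac{Sv_2}{\sigma(x)}\sqrt N\sum\widehat w_ie_i\Big|\le C\sqrt N\sum|\widehat w_i|\Big(e_i^2+\frac1n\Big).$$

Since $\sum|\widehat w_i|=O_p(1)$ and $\sqrt N/n\to0$, N3 implies $B_n\xrightarrow{p}Sv_2\beta_1/\sigma(x)$. Part (a) completes the proof. $\square$
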